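\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{The limiting shape of the capacity curve of very noisy binary deletion channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C_V(d)$ be the capacity, in nats, of the channel that deletes each symbol with probability $d$ and sends the surviving symbols through a memoryless channel $V$ of capacity $c$. For the noiseless binary $V$, Dalai proved that $C_V(d)/(1-d)$ has a limit as $d\to1$ and conjectured that $C_V$ is convex. In this paper, the limit and the shape of the curve are determined asymptotically for strong noise. If $V$ is binary symmetric and $c\to0$, then
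$C_V(d)=(1-d)[c-Kd^{1/5}c^{6/5}+o(c^{6/5})]$
uniformly in $d\in[0,1]$, where $K>0$ is a constant given by a variational formula. In particular, the convexity inequality holds for any three fixed deletion probabilities once the noise is strong enough. It is also proved that $C_V(d)\geq\kappa(1-d)c$ for every discrete memoryless channel $V$ and every $d$, with an absolute constant $\kappa>0$.
\end{abstract}

\section{Introduction}
Consider a channel that removes each input symbol independently with probability $d$ and then passes the remaining symbols through a memoryless channel $V$. For finite alphabets, Dobrushin \cite{dobrushin} proved a coding theorem for it. We write $C_V(d)$ for its capacity and $c$ for the capacity of $V$, both in nats. A receiver who knew the deleted positions would achieve $(1-d)c$, so the loss per received symbol due to the lack of synchronization is
\begin{equation}
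\Delta_V(d)=c-\frac{C_V(d)}{1-d}.
\end{equation}

For the noiseless binary $V$, Mitzenmacher and Drinea \cite{md} proved that $C_V(d)\geq0.1185(1-d)c$. Dalai \cite{dalai} showed that $C_V(d)/(1-d)$ tends to its infimum as $d\to1$ and conjectured that $C_V$ is convex. Rahmati and Duman \cite{rd} then proved that this ratio is monotone. The numerical bounds have recently been improved considerably \cite{papa,soysal}, but, as far as the author knows, both the value of the limit and the conjecture are open (see \cite{survey} for a survey).

Less is known when $V$ is a binary symmetric channel (BSC) with crossover probability $q$. Numerical bounds are given in \cite{fde}, and the leading terms for small $d$ and $q$ in \cite{kazemi}. The recent lower bound of Aghajan and Duman \cite[eq.~(13)]{aghajan} holds for all $d$, but it is already negative at $q=0.03$. The closest work on weak signals is that of Huang, Niesen and Gupta \cite{huang}. For channels with a zero-cost symbol, they find the capacity per unit cost exactly in the Gaussian case and within a factor of two in general.

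In this paper, it is proved that there is a constant $K\in(0,\infty)$ such that, for the BSC with $c\to0$,
\begin{equation}
\label{eq:main}
C_V(d)=(1-d)\left[c-Kd^{1/5}c^{6/5}+o(c^{6/5})\right]
\end{equation}
uniformly in $d\in[0,1]$. More precisely, $\Delta_V(d)\sim Kd^{1/5}c^{6/5}$ whenever $d/c^{3/2}\to\infty$. The same constant applies to the binary input Gaussian channel, and to any family of binary input channels whose mutual information is close enough to a quadratic function of the input mean (Theorem \ref{th:main}).

Equation \eqref{eq:main} gives two terms of $\lim_{d\to1}C_V(d)/(1-d)$. It also shows that the deviation of $C_V$ from its chord, divided by $c^{6/5}$, converges to the strictly convex function $-K(1-d)d^{1/5}$. This is an asymptotic form of Dalai's conjecture for the noisy channel. For this conclusion the upper and lower bounds must agree in the constant, since bounds of the same order would leave the shape of the curve undetermined. The conjecture for the noiseless channel is not settled here.

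We also extend the theorem of \cite{md}, with a smaller constant, to all discrete memoryless channels. The ratio $C_V(d)/((1-d)c)$ is bounded below by an absolute constant, and it tends to $1$, uniformly in $d$ and in the alphabets, both as $c\to0$ and as $c\to\infty$ (Theorem \ref{th:all}).

The main idea is that the loss has two parts. A slowly varying input makes the outputs dependent. A quickly varying input makes them carry information about the deletions rather than about the message. In the limit, the first part depends only on the local autocorrelation of the input, and the second is the information obtained by observing a Brownian motion through the sign changes of the input. The key step in the converse is a contraction that extracts this Brownian motion from an arbitrary input. It is used together with the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{kp}. In the direct parts, side information is given to the receiver and its entropy is then subtracted, as in \cite{fd}, but block boundaries are revealed only approximately.

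\section{Definition and general bounds for $C_V(d)$}
Let $p=1-d>0$. For an infinite input $X=(X_1,X_2,\ldots)$, let $S_1<S_2<\cdots$ be the surviving positions and let $N_s$ be the number of survivors among the first $s$ symbols. Put $Z_i=X_{S_i}$, and let $Y_i$ be the output of $V$ on input $Z_i$. Then
\begin{equation}
\label{eq:def}
C_V(d)=\lim_{s\to\infty}\frac1s\sup_X I(X;Y_1^{N_s}).
\end{equation}
We take \eqref{eq:def} as the definition when $V$ has real outputs. Throughout, $O(\cdot)$ hides absolute constants.

It is convenient to fix the number of outputs rather than the number of inputs. Let $F_k=\sup_XI(X;Y_1^k)$.

\begin{lemma}[see also \cite{dalai,rd}]
\label{l:F}
For $0\leq d<1$,
\begin{equation}
C_V(d)/p=\lim_{k\to\infty}F_k/k=\inf_kF_k/k .
\end{equation}
The function $\Delta_V(d)$ is nonnegative and nondecreasing.
\end{lemma}
\begin{IEEEproof}
Let $X'=(X_{S_k+j})_{j\geq1}$, which is independent of the deletions after $S_k$. Then
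$I(X;Y_{k+1}^{k+l}|Y_1^k)\leq I(X';Y_{k+1}^{k+l})\leq F_l$.
So $F_k$ is subadditive, and $F_k/k$ tends to its infimum, which is at most $c$.

Let $N$ be a random index independent of $X$ and of the noise of $V$. Conditioning on $N$ changes $I(X;Y_1^k)$ by at most $H(N)$, and each further output adds between $0$ and $c$. Hence
\begin{equation}
\label{eq:index}
|I(X;Y_1^N)-I(X;Y_1^k)|\leq H(N)+c\,\E|N-k|.
\end{equation}
For $N=N_s$ and $k=\lfloor ps\rfloor$ the right hand side is $o(s)$, which proves the formula. Finally, the transmitter can simulate a larger $d$ by deleting symbols itself, so $F_k$ is nonincreasing in $d$.
\end{IEEEproof}

Our first result holds without any restriction on the finite alphabets.

\begin{theorem}
\label{th:all}
There are absolute constants $K'<\infty$ and $\kappa>0$ such that, for every discrete memoryless channel $V$ and every $d\in[0,1)$,
\begin{equation}
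\Delta_V(d)\leq\min\left\{K'c^{6/5},\;2+\ln(1+c/2)\right\},\qquad C_V(d)\geq\kappa(1-d)c.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume $c>0$, and let $\xi_1,\xi_2,\ldots$ be independent symbols with a capacity achieving distribution for $V$. As in \cite{md}, repeat each of them a Poisson number of times with mean $\lambda/p$. The numbers $P_b$ of surviving copies are independent Poisson variables with mean $\lambda$. Let $Y$ be the output produced by $\xi=\xi_1^n$. By Lemma \ref{l:F} and the argument for \eqref{eq:index}, $C_V(d)/p\geq\liminf_nI(\xi;Y)/(n\lambda)$. Moreover,
\begin{equation}
\label{eq:split}
I(\xi;Y)\geq I(\xi;Y|P)-I(P;Y|\xi)=n\,\E f(P_1)-I(P;Y|\xi),
\end{equation}
where $P=P_1^n$ and $f(j)$ is the information about $\xi_1$ in $j$ independent outputs of $V$.

We have $\E f(P_1)\geq c(1-e^{-\lambda})\geq c\lambda(1-\lambda/2)$. Comparison with the geometric distribution gives $H(P_1)\leq\lambda[1+\ln(1+1/\lambda)]$. Taking $\lambda=2/c$ in \eqref{eq:split} yields $\Delta_V(d)\leq2+\ln(1+c/2)$.

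For the bound $K'c^{6/5}$ we may assume $c\leq1$. It is proved in \cite{op} that, for every Markov chain $W\to\xi_1\to Y_1$,
\[
I(W;Y_1)\leq I(W;\xi_1)\max_{x,x'}\sum_y\left(\sqrt{V(y|x)}-\sqrt{V(y|x')}\right)^2 .
\]
Each row of $V$ has divergence, and hence squared Hellinger distance, at most $c$ from the optimal output distribution. So the maximum is at most $4c$. Taking for $W$ a set of $j$ other outputs gives $f(j+1)-f(j)\geq c-4jc^2$, and therefore $\E f(P_1)\geq\lambda c-2\lambda^2c^2$.

Take now $\lambda=c^{-4/5}$ and $\sigma=c^{-3/5}$, and divide the $P_b$ into groups of $g=\lceil c^{-2/5}\rceil$, so that $\sigma^2\leq g\lambda\leq2\sigma^2$. For each group, let $N$ be the number of outputs that precede it, and let $D$ be the largest deviation of a partial sum within the group from its mean. Let $\Gamma$ consist of the length of $Y$ and of the integers $\lfloor N/\sigma\rfloor$ and $\lceil D/\sigma\rceil$ for all groups. The increments of the first integer have variance $O(1)$, and $\E D^2\leq8\sigma^2$ by Doob's inequality. Thus $H(\Gamma)=O(n/g)+o(n)$.

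Given $\Gamma$, each sum $P_1+\cdots+P_b$ lies in a known interval of expected length $O(\sigma)$. For $i$ outside these intervals, $Z_i$ is determined by $(\xi,\Gamma)$. Each remaining output contributes at most $c$, so $I(P;Y|\xi)\leq H(\Gamma)+O(n\sigma c)$. Hence
\[
\Delta_V(d)\leq2\lambda c^2+O(\sigma^{-2})+O(\sigma c/\lambda)=O(c^{6/5}).
\]

Finally, choose $c_0\leq1$ with $K'c_0^{1/5}\leq1/2$. The two bounds give $C_V(d)\geq pc/2$ if $c\leq c_0$ or $c\geq8$. In the remaining case, the receiver can erase outputs at random so as to reduce the capacity of $V$ to $c_0$. This gives $C_V(d)\geq pc_0/2$, and we can take $\kappa=c_0/16$.
\end{IEEEproof}

From now on the input alphabet is $\{\pm1\}$. Let $I_V(a)$ be the mutual information across $V$ when the input has mean $a$, and let
\begin{equation}
e(V)=\max_{|a|\leq1}|I_V(a)-c(1-a^2)| .
\end{equation}
For the BSC, $I_V(a)=\sum_{j\geq1}(1-2q)^{2j}(1-a^{2j})/(2j(2j-1))$, and so $e(V)=O(c^2)$.

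The letter $G$ will denote a standard Gaussian variable or vector, independent of the signal to which it is added. Let $C_\gamma(d)$ be the capacity \eqref{eq:def} for the channel $Y_i=\sqrt\gamma Z_i+G_i$, and let $\Delta_\gamma(d)=\gamma/2-C_\gamma(d)/p$. The following lemma, an instance of the Lindeberg replacement method (see \cite{km}), reduces our problem to this channel.

\begin{lemma}
\label{l:univ}
If $\gamma=2c$, then $|\Delta_V(d)-\Delta_\gamma(d)|\leq2e(V)+O(c^2)$.
\end{lemma}
\begin{IEEEproof}
For an input $Z$ of mean $a$, the Gaussian mutual information is $\gamma(1-a^2)/2$ minus the divergence of $\sqrt\gamma(Z-a)+G$ from $G$. This divergence is at most the $\chi^2$ divergence $\E e^{\gamma(Z-a)(\tilde Z-a)}-1=O(\gamma^2)$, where $\tilde Z$ is an independent copy of $Z$. In particular, the Gaussian channel also satisfies $e(V)=O(c^2)$.

Now replace $V$ by the Gaussian channel one output at a time. With $Y_{-i}$ denoting the outputs other than $Y_i$,
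\[
I(X;Y_1^k)=I(X;Y_{-i})+I(Z_i;Y_i|Y_{-i})-I(Z_i;Y_i|X,Y_{-i}).
\]
The first term does not depend on the $i$th channel. The other two are averages of its mutual information over input means that do not depend on it. Each replacement thus changes $I(X;Y_1^k)$ by at most $2e(V)+O(c^2)$, and Lemma \ref{l:F} completes the proof.
\end{IEEEproof}

\section{The limiting problem}
For a bounded random vector $h$ in a Euclidean space, let $\|h\|^2=\E|h|^2$ and
\begin{equation}
\cI(h)=I(h;h+G),\qquad \cD(h)=D(P_{h+G}\|P_G)=\tfrac12\|h\|^2-\cI(h).
\end{equation}
We collect the properties of these functionals that will be needed.

\begin{lemma}
\label{l:gauss}
Let $h$ and $h'$ be defined on the same probability space.
\begin{itemize}
\item[(a)] $|\cI(h)-\cI(h')|$ and $|\cD(h)-\cD(h')|$ are at most $\|h-h'\|\max(\|h\|,\|h'\|)$.
\item[(b)] If $h'$ is a $1$-Lipschitz function of $h$, then $\cI(h')\leq\cI(h)$.
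\item[(c)] $\cI((h,h'))\leq\cI(h)+\frac12\|h'\|^2$ and $\cD(h)\geq\frac12|\E h|^2$. Multiplying the coordinates of $h$ by constants in $[0,1]$ does not increase $\cD(h)$.
\item[(d)] If $\tilde h$ is an independent copy of $h$, then $\cI(h)\geq\kappa_0\Pr(|h-\tilde h|\geq1)$, with an absolute $\kappa_0>0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Let $h_z=h+z(h'-h)$ for $z\in[0,1]$, and let $\hat h_z=\E[h_z|h_z+G]$. The gradient of the logarithm of the density of $h_z+G$ with respect to $P_G$ is $\hat h_z$. Differentiating in $z$ therefore gives
\[
\tfrac{d}{dz}\cD(h_z)=\E\langle\hat h_z,h'-h\rangle,\qquad \tfrac{d}{dz}\cI(h_z)=\E\langle h_z-\hat h_z,h'-h\rangle,
\]
and the Cauchy--Schwarz inequality applies.

(b) By \cite[Theorem 1.7]{kp}, applying a $1$-Lipschitz map of $\mathbb R^n$ to $h$ cannot increase the differential entropy of $h+G$. A map defined only on the range of $h$ extends to $\mathbb R^n$ by Kirszbraun's theorem.

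(c) The first claim is the usual bound for parallel channels. The second is the variational formula for the divergence with a linear test function. The third is data processing, since one can scale $h+G$ and add independent noise to restore unit variance.

(d) Transmit one of $h,\tilde h$, chosen by a fair bit, and reveal the pair to the receiver. The information received about the bit is at most $\cI(h)$. It is at least a positive constant whenever $|h-\tilde h|\geq1$.
\end{IEEEproof}

We will also use the standard fact that divergence and mutual information are lower semicontinuous under convergence in distribution.

For $u\in\mathbb R^n$, let $\iota(u)\in L^2(\mathbb R)^n$ have components $y\mapsto1\{y<u_j\}-1\{y<0\}$. Then $|\iota(u)-\iota(u')|^2=|u-u'|_1$. For a random $u$ with finitely many values, $\iota(u)$ lies in a finite dimensional space, and we define $\cJ(u)=\cI(\iota(u))$. This is the information obtained by observing, in white noise, unit steps located at the points $u_j$. By Lemma \ref{l:gauss}(a),
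\begin{equation}
\label{eq:Jcont}
|\cJ(u)-\cJ(u')|^2\leq\E|u-u'|_1\,\max(\E|u|_1,\E|u'|_1),
\end{equation}
so $\cJ$ extends by continuity to all integrable $u$. By Lemma \ref{l:gauss}(b), $\cJ$ does not increase under contractions of the $\ell_1$ distance, and it is invariant under $\ell_1$ isometries. For a vector $Z$ with entries $\pm1$, we have $\gamma|z-z'|^2=2\gamma|z-z'|_1$, and thus
\begin{equation}
\label{eq:IJ}
\cI(\sqrt\gamma Z)=\cJ(2\gamma Z).
\end{equation}

We can now define the variational problem. For an integer $r\geq2$, put
\begin{equation}
T=r,\qquad \delta=r^{-10},\qquad w=r^{11},\qquad J=r^{49},\qquad t=T/J=r^{-48}.
\end{equation}
Call $(\alpha_1,\ldots,\alpha_{w-1})$ a \emph{profile} if there is a random $\xi\in\{\pm1\}^w$ with $\E\xi_i\xi_{i+\ell}=\alpha_\ell$ for all $1\leq i<i+\ell\leq w$. The profiles form a compact set. Let $B$ be a standard Brownian motion and, for $\mu\in[0,4]^J$, let
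\begin{equation}
\psi(\mu)=\cJ\left((t\mu_jB_{jt}/\delta)_{j\leq J}\right).
\end{equation}
This function is continuous and nondecreasing in each coordinate. For a random array $A=(A_{j\ell})$ whose $J$ rows are profiles, define
\begin{equation}
\label{eq:Kr}
\Phi(A)=\cD(\sqrt{\delta t}\,A)+\E\,\psi\left((2-2A_{j1})_{j\leq J}\right),\qquad K_r=\frac1T\inf_A\Phi(A).
\end{equation}
The row $A_j$ will be the autocorrelation of the input in the $j$th time slot, and the two terms of $\Phi$ will be the two parts of the loss. Note that $K_r$ depends on neither $\gamma$ nor $d$.

In the rest of this section and in the next two, $r$ is fixed and $(\gamma,d)$ runs through a sequence with
\begin{equation}
\label{eq:regime}
0<d<1,\qquad\gamma\to0,\qquad d/\gamma^{3/2}\to\infty .
\end{equation}
Limits and $o(\cdot)$ refer to this sequence. Estimates are claimed from some point of the sequence on, which may depend on $r$. Constants that depend on $r$ are written $O_r(\cdot)$. Put
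\begin{equation}
\varepsilon=(d\gamma)^{1/5},\qquad L=\varepsilon/\gamma,\qquad\sigma=\varepsilon L,\qquad\tau=L/\varepsilon^2 .
\end{equation}
Then $\varepsilon\to0$, $\sigma\to\infty$, and
\begin{equation}
\sigma^2=d\tau,\qquad\gamma\sigma=\varepsilon^2,\qquad\gamma\tau=1/\varepsilon,\qquad1/\tau=d^{1/5}\gamma^{6/5}.
\end{equation}

Divide the input into \emph{chips} of $m=\lceil\delta L/p\rceil$ symbols. A chip produces on average $n=mp\sim\delta L$ outputs. A \emph{slot} consists of $M=w\lceil t/(w\delta\varepsilon^2)\rceil$ chips, and a \emph{frame} of $J$ slots. We have
\begin{equation}
\label{eq:scales}
Mn\sim t\tau,\qquad \gamma\sigma M\to t/\delta,\qquad M(\gamma n)^2\to\delta t .
\end{equation}
Let $\theta_b=N_{bm}-bn$ be the timing error at the end of chip $b$, with $\theta_b=0$ for $b\leq0$. It is a centered random walk with variance $dn$ per step. The following lemma connects it with $\psi$.

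\begin{lemma}
\label{l:psi}
Let $\mu_1,\ldots,\mu_{JM}\in[0,4]$ be constants, with average $\bar\mu_j$ over slot $j$. Let $v$ be a random vector with $|v_b-\theta_b|\leq\sigma\sqrt t$ for all $b$. Then, uniformly in $\mu$ and $v$,
\begin{equation}
\cJ\left((\gamma\mu_bv_b)_{b\leq JM}\right)=\psi(\bar\mu)+O(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $b$ in slot $j$, replace $v_b$ by $\theta_{jM}$. Since $\E|v_b-\theta_{jM}|=O(\sigma\sqrt t)$, the expected $\ell_1$ change is $O(T\sqrt t/\delta)=O(r^{-13})$. Both vectors have expected $\ell_1$ norm $O(T^{3/2}/\delta)=O(r^{12})$. By \eqref{eq:Jcont}, $\cJ$ changes by $O(1)$.

The new vector is an isometric image of $(\gamma M\bar\mu_j\theta_{jM})_{j\leq J}$. The increments of $\theta_{jM}$ are independent centered binomial variables with variance $dMn\sim t\sigma^2\to\infty$. So $(\theta_{jM}/\sigma)_j$ converges in distribution to $(B_{jt})_j$. The second moments are bounded, so the convergence holds in $L^1$ under a suitable coupling. The result follows from \eqref{eq:scales} and \eqref{eq:Jcont}.
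\end{IEEEproof}

\section{Upper bound on the loss}
We first show that every array in \eqref{eq:Kr} can be turned into an input.

\begin{lemma}
\label{l:direct}
Under \eqref{eq:regime}, $\limsup\tau\Delta_\gamma(d)\leq K_r+O(r^{-1/2})$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{l:gauss}(a) and the continuity of $\psi$, it is enough to consider arrays $A$ with finitely many values. For each profile, fix a distribution on $\{\pm1\}^w$ that realizes it and is invariant under a global change of sign. To generate a frame, draw $A$, fill slot $j$ with $M/w$ independent words with profile $A_j$, and repeat each of the resulting signs $\xi_1,\ldots,\xi_{JM}$ for one chip. Different frames are independent.

\emph{Reduction to one frame.} Let $\eta=\lceil\sigma\sqrt t\rceil$, and reveal to the receiver the integers $\Gamma_f=\lceil N_{fJMm}/\eta\rceil$. Their increments have variance $O(T\sigma^2/\eta^2)=O(J)$, so they cost $O(\ln r)$ nats per frame. Assign to frame $f$ the $k=\lfloor JMn\rfloor$ outputs that follow position $\eta\Gamma_{f-1}$. Since the frames are independent, the total information is at least the sum of the informations between each frame and the outputs assigned to it. At most $k+\eta$ outputs beyond the last frame are used, which does not affect the rate.

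Consider one frame, and count positions from its beginning. The assigned outputs miss its first $U<\eta$ survivors, where $U$ is independent of the frame and of its deletions. They also include on average $O_r(\sigma)$ symbols of later frames. Replace these symbols by $0$, and call the resulting noiseless vector $Z'$. By Lemma \ref{l:gauss}(a), applied with and without conditioning on $\xi$, this changes the information by $O_r(\sqrt{\gamma\sigma\cdot\gamma\tau})=o(1)$. Also $\gamma\|Z'\|^2=\gamma JMn+o(1)$. Therefore
\begin{equation}
\label{eq:frame}
JMn\,\Delta_\gamma(d)\leq I(Z';\sqrt\gamma Z'+G\,|\,\xi)+\cD(\sqrt\gamma Z')+O(\ln r).
\end{equation}

\emph{The first term.} Put $\xi_{JM+1}=0$, $v_b=\theta_b-U$ and $\mu_b=2|\xi_b-\xi_{b+1}|$. Then
\[
Z'_i=\sum_{b\leq JM}(\xi_b-\xi_{b+1})\,1\{i\leq bn+v_b\}.
\]
For fixed $\xi$, two values $z,\tilde z$ of $Z'$ thus satisfy
$\gamma|z-\tilde z|^2\leq2\gamma|z-\tilde z|_1\leq\sum_b\gamma\mu_b|v_b-\tilde v_b|$.
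By Lemma \ref{l:gauss}(b), the conditional information is at most $\cJ((\gamma\mu_bv_b)_b)$.

By Lemma \ref{l:gauss}(c), setting $\mu_b=0$ at the multiples of $w$ lowers this quantity by at most $O(T^{3/2}/(\delta w))=O(\sqrt r)$. After this change, the law of large numbers shows that $\bar\mu_j$ tends in probability to $(1-1/w)(2-2A_{j1})$. By Lemma \ref{l:psi} and the monotonicity of $\psi$, the first term of \eqref{eq:frame} is at most
\[
\E\,\psi((2-2A_{j1})_j)+O(\sqrt r).
\]

\emph{The second term.} By convexity of the divergence, we may condition on $U$ and on the deletions. We must then bound $\cD(g)$, where $g_b=\sqrt{\gamma n_b}\,\xi_b$ and $n_b$ is the number of entries of $Z'$ that come from chip $b$.

By Kolmogorov's inequality, $\max_{b\leq JM}|\theta_b|>\sigma\varepsilon^{-3/4}$ has probability $O_r(\varepsilon^{3/2})$. Since $\cD(g)\leq\gamma k/2=O_r(1/\varepsilon)$, this event contributes $o(1)$. Outside it, $n_b=(1+o(1))n$ uniformly in $b$. Fix any sequence of such values, and write
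\begin{equation}
\label{eq:Dg}
\cD(g)=\E\,\cD(g|A)-I(A;g+G).
\end{equation}

Given $A$, the divergence is a sum over independent words. Let $g'\in\mathbb R^w$ be the part of $g$ that corresponds to one word, and let $\Sigma$ be its covariance matrix. By symmetry, the density of $g'+G$ with respect to $P_G$ is $\Lambda(y)=\E[e^{-|g'|^2/2}\cosh\langle g',y\rangle]$. As $\gamma n\to0$, with $\tilde g'$ an independent copy of $g'$,
\[
\E|\Lambda(G)-1|^3=O_r((\gamma n)^3),\qquad
\E(\Lambda(G)-1)^2=\E e^{\langle g',\tilde g'\rangle}-1=\tfrac12\operatorname{tr}\Sigma^2+O_r((\gamma n)^4).
\]
Since $x\ln x\leq(x-1)+\frac12(x-1)^2+|x-1|^3$, a word in slot $j$ has
\[
\cD(g')\leq\frac{(\gamma n)^2}{4}\Big[w+2\sum_{\ell}(w-\ell)A_{j\ell}^2+o(1)\Big].
\]
Put $h_{j\ell}=\sqrt{\delta t(1-\ell/w)}\,A_{j\ell}$. Summing over the words and using \eqref{eq:scales}, we get
$\E\,\cD(g|A)\leq\frac12\|h\|^2+\delta T/4+o(1)$.

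Next, sum the products $(g_b+G_b)(g_{b+\ell}+G_{b+\ell})$ over the $M(1-\ell/w)$ pairs $(b,b+\ell)$ that lie in a common word of slot $j$. Divide by the square root of their number, and call the result $Q_{j\ell}$. The signal products tend to $h_{j\ell}$ by the law of large numbers and \eqref{eq:scales}. The mixed products have mean zero and variance $O_r(\gamma n)=o(1)$. The noise products tend jointly to a standard Gaussian array independent of $A$. So $(A,Q)$ converges in distribution to $(A,h+G)$, and $\liminf I(A;g+G)\geq\cI(h)$. From \eqref{eq:Dg} and Lemma \ref{l:gauss}(c),
\[
\limsup\cD(g)\leq\cD(h)+\delta T/4\leq\cD(\sqrt{\delta t}\,A)+1 .
\]

The right hand side of \eqref{eq:frame} is thus at most $\Phi(A)+O(\sqrt r)$. Since $JMn\sim T\tau$ and $T=r$, the lemma follows.
\end{IEEEproof}

\section{Lower bound on the loss}
We now consider arbitrary inputs, which need not be constant on chips. Let $a_b\in[-1,1]$ be the average of the input over chip $b$. In this section $k=\lceil(JM+w)n\rceil\sim T\tau$. For $j\leq J$ and $1\leq\ell<w$, define
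\begin{equation}
\alpha_{j\ell}=\frac1M\sum_{b\in\text{slot }j}(1-|a_b-a_{b+\ell}|),\qquad
\rho_{j\ell}=\frac1M\sum_{b\in\text{slot }j}a_ba_{b+\ell}.
\end{equation}
The following lemma shows that no structure inside the chips can hide the timing errors.

\begin{lemma}
\label{l:timing}
Uniformly over all input sequences $x$,
\begin{equation}
I(Z_1^k;Y_1^k|X=x)\geq\psi\left((2-2\alpha_{j1})_{j\leq J}\right)-O(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $b\leq JM$, let $\varphi_b(y)=\max(0,1-|y-bn|/n)$, and put
\[
H_b=\sum_i\varphi_b(i)Z_i,\qquad h_b=p\sum_sx_s\varphi_b(ps).
\]
Since $\sum_b\varphi_b\leq1$, the map $Z_1^k\mapsto H$ is an $\ell_1$ contraction. The vector $h$ is deterministic. By \eqref{eq:IJ}, the information is therefore at least $\cJ(2\gamma(H-h))$. We claim that, uniformly in $x$ and $b$,
\begin{equation}
\label{eq:hat}
\E\left|H_b-h_b-(a_b-a_{b+1})\theta_b\right|=o(\sigma).
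\end{equation}

The event that one of $|\theta_{b-2}|,|\theta_b|,|\theta_{b+2}|$ exceeds $n/2$ has probability $O_r(\varepsilon^2)$. As $|H_b|+|h_b|=O(n)$, it contributes $O_r(L\varepsilon^2+\sigma\varepsilon)=o(\sigma)$. On its complement we make three approximations.

First, let $\beta_s$ be the indicator that symbol $s$ survives, so that $H_b=\sum_s\beta_sx_s\varphi_b(N_{s-1}+1)$. Replacing the factor $\beta_s$ by $p$ changes this sum by a martingale of variance $d\sum_i\varphi_b(i)^2=O(dL)=O(\varepsilon^2\sigma^2)$.

Second, replace $N_{s-1}+1$ by $ps+\theta_b$. On the event considered, the terms with $|s-bm|>2m$ vanish both before and after the change. For the other terms, the argument of $\varphi_b$ moves by at most $1+\sqrt{3dn}$ in expectation. Since $\varphi_b$ is $(1/n)$-Lipschitz and $p(4m+1)\leq5n$, the expected error is $O(1+\varepsilon\sigma)=o(\sigma)$.

Third, the function $y\mapsto p\sum_sx_s\varphi_b(ps+y)$ equals $h_b$ at $0$, and its derivative is $a_b-a_{b+1}+O((|y|+1)/n)$ almost everywhere. Its value at $\theta_b$ is thus $h_b+(a_b-a_{b+1})\theta_b$, with expected error $O_r(\sigma^2/n)=o(\sigma)$. This proves \eqref{eq:hat}.

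Since $\gamma\sigma JM=O_r(1)$, equations \eqref{eq:Jcont} and \eqref{eq:hat} allow us to replace $2\gamma(H-h)$ by $(2\gamma(a_b-a_{b+1})\theta_b)_b$ with an error $o(1)$. Changing the signs of some coordinates is an isometry, so Lemma \ref{l:psi} applies with $\mu_b=2|a_b-a_{b+1}|$.
\end{IEEEproof}

The other part of the loss is controlled by $\rho$ rather than $\alpha$. The two arrays agree when all the $a_b$ are $\pm1$, and we now show that this is nearly the case for good inputs.

Let $\bar Z_b$ be the average of $Z_i$ over $(b-1)n<i\leq bn$. The corresponding sum differs from the sum of the survivors of chip $b$ by at most $|\theta_{b-1}|+|\theta_b|+2$. Given the input, the latter sum has mean $na_b$ and variance $dn$. Hence, uniformly in the input and in $b\leq JM+w$,
\begin{equation}
\label{eq:za}
\E|\bar Z_b-a_b|=o(1).
\end{equation}

\begin{lemma}
\label{l:gray}
Let $\nu=\delta^{2/5}=r^{-4}$. If $I(Z_1^k;Y_1^k|X)=O(T)$, then
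\begin{equation}
\frac1{JM}\sum_{b\leq JM}\E(1-a_ba_{b+1})=O(\nu).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $k'=\lfloor\nu\tau\rfloor$, and consider the blocks of output positions $(lk',(l+2)k']$, $l\geq0$, that lie in $[1,k]$. Let $I_l$ be the information between $Z$ and $Y$ on block $l$, given $(X,S_{lk'})$. Given this pair, the outputs in the block are independent of the earlier ones. Since conditioning reduces differential entropy, the chain rule shows that the sum of the $I_l$ over even $l$ is at most $I(Z_1^k;Y_1^k|X)$. The same holds for odd $l$. Hence the average of the $I_l$ is $O(\nu)$.

Fix $l$, condition on a value of $(X,S_{lk'})$, and let $I^*$ be the corresponding conditional information. For $u\geq0$, put
\[
Z^{(u)}=(Z_{(l+1)k'+u+1},\ldots,Z_{(l+2)k'+u}).
\]
Call a word \emph{central} if $Z^{(0)}$ is within Hamming distance $1/\gamma$ of it with probability greater than $1/2$. Any two central words are within distance $2/\gamma$. By Lemma \ref{l:gauss}(d),
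\begin{equation}
\label{eq:central}
\Pr(Z^{(0)}\text{ is not central})\leq2I^*/\kappa_0 .
\end{equation}

We next compare the distributions of $Z^{(0)}$ and $Z^{(u)}$. For the unconditioned deletion process,
\[
\Pr(S_{j+1}=s)/\Pr(S_j=s)=(s-j)p/(jd),
\]
and this ratio is at most $1$ exactly when $s\leq j/p$. So the total variation distance between $S_j$ and $S_{j+1}$ is the binomial probability $\Pr(N_{\lfloor j/p\rfloor}=j)=O(1/\sqrt{dj})$. The word $Z^{(u)}$ is generated from $S_{(l+1)k'+u}-S_{lk'}$ by a rule that does not depend on $u$. It follows that the distributions of $Z^{(0)}$ and $Z^{(u)}$ are within distance $1/4$ for all $u\leq u_0=\lfloor\kappa_1\sigma\sqrt\nu\rfloor$, where $\kappa_1>0$ is absolute.

For a word $z$ of length $k'$, let $D_z(u)$ be the number of $i\leq k'-u$ with $z_i\neq z_{i+u}$. Suppose that $I^*\leq\kappa_0/8$ and $u\leq u_0$. Then $Z^{(0)}$ and $Z^{(u)}$ are both central with probability at least $1/4$. So some central word has $D_z(u)\leq2/\gamma$, and every central word has $D_z(u)\leq6/\gamma$. As $D_z$ is subadditive, every central word satisfies, for all $u\leq3n$,
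\[
\frac{D_z(u)}{k'}=O\left(\frac{n}{u_0\gamma k'}\right)=O(\delta\nu^{-3/2})=O(\nu).
\]
With \eqref{eq:central}, this gives $\E D_{Z^{(0)}}(u)/k'=O(\nu+I^*)$. The same bound is trivial when $I^*>\kappa_0/8$.

Now average over the conditioning and over $l$. The positions $i\leq k$ that are not counted form a fraction $O(\nu)$. Thus, for every $u\leq3n$, the expected number of $i\leq k$ with $Z_i\neq Z_{i+u}$ is $O(\nu k)$. Finally, $1-\bar Z_b\bar Z_{b+1}$ is twice the fraction of disagreeing pairs with one position in $((b-1)n,bn]$ and the other in $(bn,(b+1)n]$. Summing over $u\leq3n$ gives $\sum_b\E(1-\bar Z_b\bar Z_{b+1})=O(\nu k/n)$, and \eqref{eq:za} completes the proof.
\end{IEEEproof}

We can now match Lemma \ref{l:direct}.

\begin{lemma}
\label{l:converse}
Under \eqref{eq:regime},
\begin{equation}
\liminf\tau\Delta_\gamma(d)\geq\max\left\{K_r-O(1/r),\;\tfrac\delta2\left(1-O(r^{-4})\right)\right\}.
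\end{equation}
\end{lemma}
\begin{IEEEproof}
Pass to a subsequence along which $\tau\Delta_\gamma(d)$ tends to its lower limit $\lambda$. Lemma \ref{l:direct} with $r=2$ shows that $\lambda=O(1)$. By Lemma \ref{l:F}, there are inputs $X$ with
\begin{equation}
\label{eq:loss}
\cD(\sqrt\gamma Z_1^k)+I(Z_1^k;Y_1^k|X)=k\gamma/2-I(X;Y_1^k)\leq T\lambda+o(1).
\end{equation}
In particular, Lemma \ref{l:gray} applies. Along a further subsequence, the bounded arrays $(\alpha,\rho)$ converge in distribution to a pair $(A,R)$.

The rows of $A$ are profiles. To see this, fix the input, choose $b$ uniformly in slot $j$ and $\zeta$ uniformly in $[-1,1]$, and put $\xi_i=\operatorname{sign}(a_{b+i-1}-\zeta)$ for $i\leq w$. Then $\E\xi_i\xi_{i+\ell}=\alpha_{j\ell}+O(w/M)$. Since $M\to\infty$ and the distributions on $\{\pm1\}^w$ form a compact set, every limit point of the rows $\alpha_j$ is a profile.

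Let $\bar Y_b$ be the sum of the $Y_i$ over $(b-1)n<i\leq bn$, divided by the square root of the number of terms. Then $\bar Y_b=(1+o(1))\sqrt{\gamma n}\,\bar Z_b+G_b$. Put
\[
Q_{j\ell}=M^{-1/2}\sum_{b\in\text{slot }j}\bar Y_b\bar Y_{b+\ell}.
\]
By \eqref{eq:scales} and \eqref{eq:za}, the signal products contribute $\sqrt{\delta t}\,\rho_{j\ell}+o(1)$ in probability. The mixed products have mean zero and variance $o(1)$. The noise products are independent of $X$, and they tend jointly to a standard Gaussian array by the central limit theorem for finitely dependent sequences. So $Q$ converges in distribution to $\sqrt{\delta t}\,R+G$. When $Y_1^k$ is pure noise, the same statistic converges to $G$. By data processing and lower semicontinuity,
\begin{equation}
\label{eq:DR}
\liminf\cD(\sqrt\gamma Z_1^k)\geq\cD(\sqrt{\delta t}\,R).
\end{equation}
By Lemma \ref{l:gray}, the average of $\E R_{j1}$ over $j$ is $1-O(\nu)$. Lemma \ref{l:gauss}(c) then gives $\cD(\sqrt{\delta t}\,R)\geq\frac12\delta T(1-O(\nu))$, which proves the second bound.

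The functions $aa'$ and $1-|a-a'|$ agree on $\{\pm1\}^2$, and they are $1$-Lipschitz in each variable on $[-1,1]^2$. They therefore differ by at most $2(1-|a|)+2(1-|a'|)$. Since $1-|a_b|\leq1-a_ba_{b+1}$, Lemma \ref{l:gray} gives $\|A-R\|^2=O(Jw\nu)$. Also $\|A\|^2,\|R\|^2\leq Jw$. By Lemma \ref{l:gauss}(a),
\[
|\cD(\sqrt{\delta t}\,R)-\cD(\sqrt{\delta t}\,A)|=O(T\delta w\sqrt\nu)=O(1).
\]
Combining this with \eqref{eq:loss}, \eqref{eq:DR} and Lemma \ref{l:timing}, we obtain $T\lambda\geq\Phi(A)-O(1)\geq TK_r-O(1)$.
\end{IEEEproof}

\section{Behavior near $c=0$}
The main result of the paper follows by letting $r$ grow.

\begin{theorem}
\label{th:main}
The limit
\begin{equation}
\label{eq:K}
K=2^{6/5}\lim_{r\to\infty}K_r
\end{equation}
exists, and $0<K<\infty$. Let $(V,d)$ run through a sequence of binary input memoryless channels and deletion probabilities $d\in(0,1)$ such that
\[
c\to0,\qquad d/c^{3/2}\to\infty,\qquad e(V)=o(d^{1/5}c^{6/5}).
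\]
Then
\begin{equation}
\Delta_V(d)=(K+o(1))\,d^{1/5}c^{6/5}.
\end{equation}
For the BSC and for the binary input Gaussian channel, the third condition follows from the first two.
\end{theorem}
\begin{IEEEproof}
Take any sequence that satisfies \eqref{eq:regime}. By Lemmas \ref{l:direct} and \ref{l:converse}, for every $r$,
\[
K_r-O(1/r)\leq\liminf\tau\Delta_\gamma(d)\leq\limsup\tau\Delta_\gamma(d)\leq K_r+O(r^{-1/2}).
\]
The middle terms do not depend on $r$. Hence they are equal and finite, and $K_r$ converges to their common value. This value is positive by the second bound of Lemma \ref{l:converse}, used with one sufficiently large $r$.

Now put $\gamma=2c$, so that $1/\tau=2^{6/5}d^{1/5}c^{6/5}$. The first two conditions imply $c^2=o(d^{1/5}c^{6/5})$. The result follows from Lemma \ref{l:univ}, and the last assertion from $e(V)=O(c^2)$.
\end{IEEEproof}

We finally return to the two questions of \cite{dalai}.

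\begin{corollary}
\label{cor:shape}
Let $V$ be a BSC or a binary input Gaussian channel. As $c\to0$, equation \eqref{eq:main} holds uniformly in $d\in[0,1]$, and
\begin{equation}
\label{eq:limit}
\lim_{d\to1}\frac{C_V(d)}{1-d}=c-(K+o(1))c^{6/5}.
\end{equation}
Moreover, for every $\eta>0$ there is a $c(\eta)>0$ such that, if $0<c<c(\eta)$, then
\begin{equation}
\label{eq:convex}
C_V(d_2)<\frac{d_3-d_2}{d_3-d_1}C_V(d_1)+\frac{d_2-d_1}{d_3-d_1}C_V(d_3)
\end{equation}
for all $d_1,d_2,d_3\in[0,1]$ with $d_2-d_1\geq\eta$ and $d_3-d_2\geq\eta$.
\end{corollary}
\begin{IEEEproof}
Theorem \ref{th:main} applies to every sequence with $c\to0$ and $c\leq d<1$, so \eqref{eq:main} holds uniformly in that range. For $d<c$, Lemma \ref{l:F} gives $0\leq\Delta_V(d)\leq\Delta_V(c)=O(c^{7/5})$, which is enough. At $d=1$ both sides vanish. The limit in \eqref{eq:limit} exists by Lemma \ref{l:F}, and its value follows from the uniformity.

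The function $(1-d)d^{1/5}=d^{1/5}-d^{6/5}$ is continuous and strictly concave on $[0,1]$. By compactness, its value at $d_2$ exceeds the chord through $d_1$ and $d_3$ by at least a positive constant depending only on $\eta$. Since $(1-d)c$ is linear and $K>0$, inequality \eqref{eq:convex} follows from \eqref{eq:main}.
\end{IEEEproof}

Corollary \ref{cor:shape} does not show that $C_V$ is convex for any one fixed channel, since it does not control triples whose spacing tends to zero while $c$ stays fixed. It shows that any failure of convexity is confined to triples with a spacing $o(1)$ and has size $o(c^{6/5})$. The constant $K$ is approximated by the finite dimensional problems \eqref{eq:Kr} with error $O(r^{-1/2})$. Their parameters were chosen to keep the proofs short, and we have neither a closed form nor a numerical value for $K$.

\end{document}
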